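# Disjoint Ordinal Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinal factorization covers the incidence relation of a formal context by Ferrers relations, which may overlap. We study the cost of forbidding this overlap. First, we show that every two-factorizable context with $n$ attributes can be partitioned in polynomial time into $O(n^{1/3})$ ordinal factors, and that $\Omega(n^{1/3})$ factors can be necessary. Then, we determine how many incidences of a two-factorizable context the best $k$ disjoint factors miss. In the worst case, they miss a $\Theta(1/k)$ fraction of the incidence relation. Relative to the size of the data table, the worst case is $\Theta(1/k^3)$. Finally, we give contexts with $n$ objects and $n$ attributes that have a factorization with $O(\log^2 n)$ factors but need $\Omega(n)$ disjoint ones. This determines the largest ratio between the two numbers up to a factor $O(\log n\log\log n)$.

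## 1 Introduction

Ordinal factor analysis describes a binary dataset by a few rankings of its attributes. Each object receives a position in each ranking, and it has exactly those attributes that it reaches in at least one of them. Two rankings yield a planar plot from which the data can be read off.

An object may reach the same attribute in several rankings, so such a description can be redundant. If the factors are disjoint, every incidence has exactly one explanation. The data matrix is then the sum of its factors, as in linear factor models.

Dürrschnabel and Stumme [8] examined this redundancy for two factors. They determined which incidences can lie in both, and recalled an example of Das et al. [5] in which some overlap is unavoidable. This leaves open how serious the obstruction is. One could hope that a third factor, or a bounded number of further factors, always removes it.

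We show that this hope fails, and we determine by how much. For two-factorizable contexts with $n$ attributes, the worst-case number of disjoint factors has order $n^{1/3}$ (Theorems 1 and 2). For the same contexts, we find the worst-case loss caused by allowing only $k$ disjoint factors, again up to constant factors (Theorems 3 and 4). Contexts with any fixed number of factors can be partitioned into sublinearly many (Theorem 5). With $O(\log^2n)$ factors, however, disjointness can destroy the entire reduction in dimension. Even covering more than four fifths of the incidences can then require $\Omega(n)$ disjoint factors, while one factor per attribute always suffices (Theorem 6).

## 2 Related Work

Ordinal factor analysis is due to Ganter and Glodeanu [10]. Two-factorizable contexts were characterized by Cogis [4] and by Doignon, Ducamp and Falmagne [7]. Two-factorizations can be computed in polynomial time [16, 8], whereas deciding whether three factors suffice is NP-complete [18].

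A context has two disjoint factors covering it exactly when its complement is an interval bigraph [5]. Hell and Huang [12] studied obstructions to this property, and our examples in Section 4 extend one of their exobicliques.

Győrffy, London, Nagy and Pluhár [11] considered partitions into arbitrarily many Ferrers graphs. They split the complete graph $K_n$ into $O(\sqrt n)$ of them, and Lemma 3 below achieves a similar square-root saving. London [15] studied the partition number of bipartite graphs, which is our parameter. He bounded it from above by the width of the neighborhood order. His lower bounds are the induced matching number and the chromatic number of the incompatibility graph, both of which are at most two for two-factorizable contexts. To our knowledge, it was open whether the partition number of these contexts is bounded.

Erdős, Ordman and Zalcstein [9] made the corresponding comparison for threshold graphs. They found graphs whose partition number is $3/2$ times their covering number. Corollary 2 raises this ratio to $\Omega(n/\log^2n)$.

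For Boolean factors, the contranominal scale already separates covers from partitions. It does not do so for ordinal factors, since it splits into two triangles. Our proof of Theorem 6 uses the distribution of Babai, Frankl and Simon [2] for set disjointness. It also takes from the smooth rectangle method [13, 14] the idea of comparing intersections of different sizes.

## 3 Foundations of Disjoint Factorizations

A *formal context* $\mathbb K=(G,M,I)$ consists of disjoint, finite, nonempty sets $G$ of *objects* and $M$ of *attributes*, and a set $I\subseteq G\times M$ of *incidences*. The *row* of $g$ in a relation $F\subseteq G\times M$ is $\{m:(g,m)\in F\}$, and *columns* are defined dually. A *rectangle* is a set $A\times B$. We write $[n]=\{1,\dots,n\}$.

A relation $F$ is a *Ferrers relation* if $(g,m),(h,n)\in F$ implies $(g,n)\in F$ or $(h,m)\in F$. Equivalently, its rows form a chain under inclusion, or its columns do. An *ordinal factor* is a possibly empty Ferrers relation contained in $I$.

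Let $\operatorname{cov}(\mathbb K)$ be the least number of ordinal factors with union $I$. Let $\operatorname{par}(\mathbb K)$ be the least number of pairwise disjoint ones with union $I$. Both are unchanged when objects and attributes are exchanged, and
$$\operatorname{cov}(\mathbb K)\le\operatorname{par}(\mathbb K)\le\min(|G|,|M|).$$
The context is *two-factorizable* if $\operatorname{cov}(\mathbb K)\le2$. Replacing objects or attributes by identical copies preserves this property.

We use three elementary facts.

**(F1)** If $F$ is a Ferrers relation and $R$ is a rectangle, then $R\cap F$ and $R\setminus F$ are Ferrers relations.

**(F2)** Let $G_1,\dots,G_r$ be disjoint sets of objects and $M_1,\dots,M_r$ disjoint sets of attributes. If each $E_i\subseteq G_i\times M_i$ is a Ferrers relation, then so is
$$\bigcup_iE_i\ \cup\ \bigcup_{i>j}G_i\times M_j .$$
Indeed, the rows of $G_i$ form a chain between $M_1\cup\dots\cup M_{i-1}$ and $M_1\cup\dots\cup M_i$.

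**(F3)** For every Ferrers relation $F$, there is a linear order on $G\cup M$ in which $m$ precedes $g$ exactly when $(g,m)\in F$. To obtain it, sort the objects by increasing rows. Insert each attribute before the first object whose row contains it, or at the end if there is none.

Given a two-factorization $I=F_1\cup F_2$, let $<_1$ and $<_2$ be the orders from (F3). Their intersection $<$ is the *plane order*. It satisfies
$$(g,m)\notin I\iff g<m,\qquad (g,m)\in F_1\cap F_2\iff m<g. \tag{1}$$

## 4 The Cost of Disjointness for Two Factors

The *stack* $\mathbb W(h,s)$ has a copy of $[h]\times[s]$ as its objects and another as its attributes. The object $(b,u)$ has the attribute $(c,v)$ if $b>c$, or if $b=c$ and $u\ne v$. The pairs with both first coordinates equal to $b$ form *block* $b$, which is a contranominal scale.

By (F2), every stack is two-factorizable. Both factors take all pairs with $b>c$. Within the blocks, one takes $u>v$ and the other takes $u<v$.

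| | (1,1) | (1,2) | (1,3) | (2,1) | (2,2) | (2,3) |
|---|:-:|:-:|:-:|:-:|:-:|:-:|
| **(1,1)** | | 2 | 2 | | | |
| **(1,2)** | 1 | | 2 | | | |
| **(1,3)** | 1 | 1 | | | | |
| **(2,1)** | × | × | × | | 2 | 2 |
| **(2,2)** | × | × | × | 1 | | 2 |
| **(2,3)** | × | × | × | 1 | 1 | |

*Fig. 1. The stack $\mathbb W(2,3)$ and its two factors. Crosses belong to both.*

Let $E_1,\dots,E_k$ be disjoint ordinal factors of a stack. Let $R_i^b$ and $C_i^b$ be the sets of objects and attributes that occur in pairs of $E_i$ within block $b$. Call block $b$ *clean* if the rectangles $R_i^b\times C_i^b$, $i\in[k]$, are pairwise disjoint.

**Lemma 1.** *At most $\binom k2$ blocks are not clean.*

*Proof.* We claim that $R_i^b\times C_i^c\subseteq E_i$ whenever $b>c$. Let $g\in R_i^b$ and $m\in C_i^c$. Then $E_i$ contains a pair $(g,\tilde m)$ in block $b$ and a pair $(\tilde g,m)$ in block $c$. Since $c<b$, the pair $(\tilde g,\tilde m)$ is not an incidence. The Ferrers property gives $(g,m)\in E_i$.

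Suppose that the rectangles of distinct factors $E_i,E_j$ intersect in two blocks $b>c$. Choose $g\in R_i^b\cap R_j^b$ and $m\in C_i^c\cap C_j^c$. By the claim, $(g,m)\in E_i\cap E_j$, a contradiction. Thus each pair of factors has intersecting rectangles in at most one block. ∎

A Ferrers relation can have large matrix rank. In a clean block, however, we can apply the standard trace bound on rank (see [1]) to the surrounding rectangles.

**Lemma 2.** *A clean block contains at least $s^2/(3k+1)-s$ uncovered incidences. If it contains none, then $s\le 2k+1$.*

*Proof.* Identify the block with $[s]\times[s]$ and omit the index $b$. The sets $T_i=R_i\cap C_i$ are disjoint. Let $T_0$ be the rest of $[s]$, and put $\tau_i=|T_i|$.

Let $i\ge1$ and let $u,v\in T_i$ be distinct. As the block is clean, only $E_i$ can contain $(u,v)$ or $(v,u)$. It cannot contain both, because $(u,u)$ and $(v,v)$ are not incidences. So $T_i\times T_i$ contains at least $\binom{\tau_i}2$ uncovered incidences.

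Let $Z$ be the $0/1$ matrix on $T_0\times T_0$ that marks the pairs lying in no rectangle. It is the all-ones matrix minus $k$ matrices of rank at most one, so its rank is at most $k+1$. All its diagonal entries are one. The trace is at most the sum of the singular values, so Cauchy–Schwarz gives
$$\tau_0^2\le(k+1)\sum_{u,v}Z_{uv}^2 .$$
Hence $T_0\times T_0$ contains at least $\tau_0^2/(k+1)-\tau_0$ uncovered incidences.

If nothing is uncovered, then $\tau_0\le k+1$ and $\tau_i\le1$ for $i\ge1$, so $s\le2k+1$. In general, Cauchy–Schwarz bounds the number of uncovered incidences from below by
$$\frac{\tau_0^2}{k+1}+\sum_{i=1}^k\frac{\tau_i^2}2-s\ \ge\ \frac{s^2}{3k+1}-s. \qquad ∎$$

**Theorem 1.** *For every $n$, there is a two-factorizable context $\mathbb K$ with $n$ objects and $n$ attributes such that $\operatorname{par}(\mathbb K)\ge\lfloor n^{1/3}\rfloor$.*

*Proof.* The claim is trivial for $n<8$. Otherwise, let $k=\lfloor n^{1/3}\rfloor-1\ge1$. By Lemmas 1 and 2, no $k$ disjoint factors cover $\mathbb W\big(\binom k2+1,\,2k+2\big)$. This stack has $k^3+k+2\le(k+1)^3\le n$ objects and equally many attributes. Pad it with empty rows and columns. ∎

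## 5 An Algorithm for Disjoint Factorizations

Lemma 1 leaves room for $k$ factors to handle about $k^2$ blocks, one for each pair of factors. The next lemma realizes this for general two-factorizations that are divided into levels.

**Lemma 3.** *Let $I=F_1\cup F_2$ be a two-factorization. Suppose that $\lambda:G\cup M\to\{0,\dots,ab-1\}$ is monotone, that is, $x<y$ in the plane order implies $\lambda(x)\le\lambda(y)$. Put*
$$\Delta_\ell=\{(g,m)\in F_1\setminus F_2:\lambda(g)=\lambda(m)=\ell\},$$
*and let $D_\ell\subseteq\Delta_\ell$ be Ferrers relations. Then $I\setminus\bigcup_\ell(\Delta_\ell\setminus D_\ell)$ can be partitioned into $2a+3b$ ordinal factors.*

*Proof.* Write $\lambda=b\cdot\operatorname{hi}+\operatorname{lo}$ with $0\le\operatorname{hi}<a$ and $0\le\operatorname{lo}<b$. For $0\le i<a$, define
$$A_i=\{(g,m)\in F_1:\operatorname{hi}(g)=i<\operatorname{hi}(m)\},$$
$$B_i=\{(g,m)\in F_2:\operatorname{hi}(g)=i\le\operatorname{hi}(m)\}.$$
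These are Ferrers relations by (F1). Next, put
$$X^{<}=F_1,\qquad X^{=}=\bigcup_\ell D_\ell,\qquad X^{>}=(G\times M)\setminus F_2 .$$
For $0\le j<b$ and $\circ\in\{<,=,>\}$, let $C_j^\circ$ consist of the pairs with $\operatorname{lo}(g)=j$ and $j\circ\operatorname{lo}(m)$ for which

- $\operatorname{hi}(g)>\operatorname{hi}(m)$, or
- $\operatorname{hi}(g)=\operatorname{hi}(m)$ and $(g,m)\in X^\circ$.

The part of $C_j^\circ$ with $\operatorname{hi}(g)=\operatorname{hi}(m)=i$ either equals $D_{bi+j}$ or is a Ferrers relation by (F1). So $C_j^\circ$ is a Ferrers relation by (F2).

By (1) and monotonicity, every pair with $\lambda(g)>\lambda(m)$ is an incidence, and no pair with $\lambda(g)<\lambda(m)$ lies in $F_1\cap F_2$. We now check each pair, writing $i=\operatorname{hi}(g)$ and $j=\operatorname{lo}(g)$.

*Case 1: $i<\operatorname{hi}(m)$.* Only $A_i$ and $B_i$ can contain the pair. Exactly one does if it is an incidence, and neither does otherwise.

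*Case 2: $i>\operatorname{hi}(m)$.* The pair is an incidence and lies in exactly one $C_j^\circ$.

*Case 3: $i=\operatorname{hi}(m)$.* Only $B_i$ and one $C_j^\circ$ can contain the pair, and $B_i$ takes exactly the pairs of $F_2$.

- If $j<\operatorname{lo}(m)$, then $C_j^<$ takes the pairs of $F_1$, none of which lies in $F_2$.
- If $j>\operatorname{lo}(m)$, then $C_j^>$ takes the pairs outside $F_2$, all of which are incidences.
- If $j=\operatorname{lo}(m)$, then $C_j^=$ takes $D_{bi+j}$, which leaves exactly $\Delta_{bi+j}\setminus D_{bi+j}$ uncovered. ∎

Long chains of objects are factors by themselves. Once they are removed, the height function from Mirsky's theorem [17] supplies the levels.

**Theorem 2.** *Every two-factorizable context satisfies $\operatorname{par}(\mathbb K)\le6\lceil n^{1/3}\rceil$, where $n=\min(|G|,|M|)$.*

*Proof.* Assume $n=|G|$ and put $t=\lceil n^{1/3}\rceil$. By (1), objects that form a chain in the plane order have nested rows in $I$. As long as there is a chain of $t^2$ objects, make their incidences one factor and delete these objects. This happens at most $t$ times.

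For each remaining object or attribute $x$, let $\lambda(x)$ be the largest size of a chain of remaining objects $g\le x$. Then $\lambda$ is monotone and takes values below $t^2$. Moreover, $m<g$ implies $\lambda(m)<\lambda(g)$, since $g$ extends every chain below $m$.

Thus no pair within a level belongs to $F_1\cap F_2$. Each $\Delta_\ell$ is therefore the restriction of $F_1$ to a rectangle. Lemma 3 with $D_\ell=\Delta_\ell$ and $a=b=t$ partitions the remaining incidences into $5t$ factors. ∎

Algorithm 1 summarizes the construction.

**Algorithm 1. Compute a Disjoint Ordinal Factorization**

**Input:** Two-factorization $F_1,F_2$ of $(G,M,I)$ with $|G|\le|M|$
**Output:** Partition of $I$ into at most $6\lceil|G|^{1/3}\rceil$ ordinal factors

```
def disjoint_factors(G, M, F1, F2):
    ≤ = plane_order(F1, F2)
    t = ceil(|G|^(1/3))
    factors = []
    while G contains a chain C of t^2 objects:
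        factors.append((F1 ∪ F2) ∩ (C × M))
        G = G \ C
    for x in G ∪ M:
        λ(x) = size of a longest chain in {g in G : g ≤ x}
    return factors + level_factors(G, M, λ, a=t, b=t)   # Lemma 3
```

## 6 Maximal Disjoint Factorizations

In applications, the number of factors is usually prescribed. Following the measure used in [8], let $\operatorname{loss}_k(\mathbb K)$ be the least number of incidences that $k$ disjoint ordinal factors leave uncovered.

Both of our lower bounds come from the stack $\mathbb W(k^2,s)$ with $s=8k$. For any $k$ disjoint factors, Lemma 1 gives at least $k^2/2$ clean blocks. By Lemma 2, each has at least $s^2/(4k)-s=s^2/(8k)$ uncovered incidences. Hence
$$\text{at least } ks^2/16 \text{ incidences within the blocks are uncovered.} \tag{2}$$

### 6.1 The Loss Relative to the Incidence Relation

**Theorem 3.** *For every integer $t\ge1$, every two-factorizable context satisfies $\operatorname{loss}_{2t}(\mathbb K)\le|I|/t$. For every $k\ge1$, some two-factorizable context satisfies $\operatorname{loss}_k(\mathbb K)\ge|I|/(32k)>0$.*

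*Proof.* Let $d_i(g)$ be the size of the row of $g$ in $F_i$. This row consists of the first $d_i(g)$ attributes in $<_i$. Divide the objects with $d_1\ge d_2$ and $d_1>0$ into classes $j=0,\dots,t-1$ such that $j/t\le d_2/d_1\le(j+1)/t$ in class $j$.

For an object of class $j$, keep its row in $F_1$ and the first $\lceil jd_1/t\rceil\le d_2$ attributes in $<_2$. Within a class, the kept set depends only on $d_1$ and grows with it. So each class yields one factor. An object loses at most $d_1/t$ incidences, which is at most a $1/t$ fraction of its row. The objects with $d_2>d_1$ are treated symmetrically.

For the lower bound, let $h=k^2$ and $s=8k$. In $\mathbb W(h,s)$, replace each object of block $b$ by $2^{h-b}$ copies and each attribute of block $b$ by $2^b$ copies. The resulting context has
$$|I|\le s^2\sum_{b\ge c}2^{h-b+c}\le 2hs^22^h .$$
Given $k$ disjoint factors, restrict them to one uniformly random copy of each object and attribute. An incidence within a block survives with probability $2^{-h}$, and (2) holds for every outcome. So at least $2^hks^2/16\ge|I|/(32k)$ incidences are uncovered. ∎

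### 6.2 The Loss Relative to the Data Table

To match (2) relative to $|G||M|$, we repeat the proof of Theorem 2 with small groups of points in place of single objects. The levels will then contain some comparable pairs. The next two lemmas control their effect and their number. The first uses the displacement estimate behind the Diaconis–Graham inequality [6].

**Lemma 4.** *Suppose that $Q\subseteq G\cup M$ contains $e$ pairs $x<y$ of the plane order. Then $\Delta=(F_1\setminus F_2)\cap(Q\times Q)$ contains a Ferrers relation $D$ with $|\Delta\setminus D|\le4e$.*

*Proof.* For $x\in Q$, put $\alpha(x)=|\{y\in Q:y<_1x\}|$ and $\beta(x)=|\{y\in Q:x<_2y\}|$. Let $e(x)$ count the other elements of $Q$ comparable to $x$. Elements incomparable to $x$ contribute equally to $\alpha(x)$ and $\beta(x)$, so $|\alpha(x)-\beta(x)|\le e(x)$.

For $g,m\in Q$, we have $(g,m)\in\Delta$ exactly when $\alpha(g)>\alpha(m)$ and $\beta(g)>\beta(m)$. The pairs with
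$$\alpha(g)-e(g)>\alpha(m)+e(m)$$
thus form a Ferrers relation $D\subseteq\Delta$.

A pair of $\Delta\setminus D$ satisfies $0<\alpha(g)-\alpha(m)\le2\max(e(g),e(m))$. Charge it to a member attaining the maximum. Since $\alpha$ is injective, each $x$ is charged at most $2e(x)$ times. Finally, $\sum_xe(x)=2e$. ∎

Order $\mathbb Z^2$ coordinatewise. A *box* is a set $[x,y]=\{z:x\le z\le y\}$. A set $S$ is *convex* if it contains $[x,y]$ whenever it contains $x$ and $y$.

**Lemma 5.** *Let $S\subseteq\mathbb Z^2$ be finite and convex. Let $P\subseteq S$ have at most $u+1$ points in every box contained in $S$. Then $S$ has a down-set $S^-$ such that at most $u|P|$ pairs of distinct comparable points of $P$ lie together in $S^-$ or together in $S\setminus S^-$.*

*Proof.* Put $S_1=S$. While $S_i$ is nonempty, define a piece $T_i$ as follows and let $S_{i+1}=S_i\setminus T_i$.

- For odd $i$, let $z_i$ be the rightmost point in the top row of $S_i$. Let $T_i$ consist of the points of $S_i$ whose first coordinate is at most that of $z_i$.
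- For even $i$, let $z_i$ be the lowest point in the leftmost column of $S_i$. Let $T_i$ consist of the points of $S_i$ whose second coordinate is at least that of $z_i$.

Every $S_i$ is convex. The point $z_i$ is the greatest element of $T_i$ for odd $i$, and the least for even $i$.

Let $x\in T_i$ and $y\in T_j$ be comparable, with $i<j$. If $i$ is odd, then $y$ lies to the right of $x$, so $x\le y$. Consider the point with the first coordinate of $z_{i+1}$ and the second coordinate of $y$. It lies in $[x,y]$, and hence in the leftmost column of $S_{i+1}$. So $y$ is at least as high as $z_{i+1}$, which gives $j=i+1$. If $i$ is even, the symmetric argument gives $y\le x$ and $j=i+1$.

Consequently, the union $S^-$ of the odd pieces is a down-set, and comparable points on the same side lie in the same piece. A point $x\in P$ in an odd piece $T_i$ has at most $u$ other points of $P\cap T_i$ above it, because they lie in $[x,z_i]$. The dual holds in even pieces. ∎

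**Theorem 4.** *For every integer $t\ge1$, every two-factorizable context satisfies $\operatorname{loss}_{12t}(\mathbb K)\le16|G||M|/t^3$. For every $k\ge1$, some two-factorizable context satisfies $\operatorname{loss}_k(\mathbb K)\ge|G||M|/(16k^3)$.*

*Proof.* The lower bound is (2), since $|G||M|=k^4s^2$ there.

For the upper bound, first assume that $N=|G|+|M|$ equals $ut^3$ for an integer $u$. We show that $\operatorname{loss}_{12t}(\mathbb K)\le4uN$. Identify each element of $G\cup M$ with its pair of ranks in $<_1$ and $<_2$. This gives a set $P\subseteq[N]^2$, from which we will delete points.

A *tower* is a sequence of boxes, each containing exactly $u$ points of the current set $P$, in which each box lies strictly above and strictly to the right of the preceding box.

*Step 1: removing towers.* While there is a tower of length $t^2$, we handle the remaining incidences that involve its points, and then delete these points. There are at most $t$ rounds, and each uses five factors.

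An object and an attribute in different boxes of the tower are incident exactly when the object's box comes later. These incidences form one factor. We give up the incidences within a box, at most $u$ per deleted point.

Let $m\in P$ be an attribute outside the tower. Suppose that tower objects $g,h$ satisfy $(g,m)\in F_1\setminus F_2$ and $(h,m)\in F_2\setminus F_1$. Then $h<_1m<_1g$ and $g<_2m<_2h$. So $g$ and $h$ are incomparable and share a box. That box contains $m$, a contradiction.

On the tower objects, the column of $m$ in $I$ therefore equals its column in $F_1$ or its column in $F_2$. Dividing the outside attributes accordingly gives two disjoint factors. Dually, two factors handle the tower attributes together with the outside objects.

*Step 2: constructing levels.* For $z\in[N]^2$, let $\eta(z)$ be the greatest length of a tower contained in $[(1,1),z]$. This function is monotone, so its level sets are convex. Its values are below $t^2$.

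Suppose that $y\le z$ and $\eta(y)=\eta(z)$. Then $[y+(1,1),z]$ contains fewer than $u$ points of $P$. Otherwise, we could shrink it column by column until it contains exactly $u$, and append it to a longest tower below $y$. Hence $[y,z]$ contains at most $u+1$ points of $P$.

Apply Lemma 5 to each level set $S$ of $\eta$. Put $\lambda=2\eta$ on $S^-$ and $\lambda=2\eta+1$ on $S\setminus S^-$. Then $\lambda$ is monotone with values below $2t^2$, and its levels contain at most $u|P|$ comparable pairs of $P$ in total.

Choose the relations $D_\ell$ by Lemma 4, and apply Lemma 3 with $a=2t$ and $b=t$. This gives $7t$ factors and loses at most $4u|P|$ incidences. Together, the two steps use at most $12t$ factors and lose at most $4uN$ incidences.

*Step 3: arbitrary sizes.* Replace each object by $t^3|M|$ copies and each attribute by $t^3|G|$ copies. Both sides then have size $n=t^3|G||M|$. The case above, with $N=2n$, leaves at most $16n^2/t^3$ incidences uncovered. Restrict the factors to one uniformly random copy of each object and attribute. Each pair survives with probability $|G||M|/n^2$, so some outcome has the claimed loss. ∎

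## 7 Factorizations with More Factors

### 7.1 A Fixed Number of Factors Gives a Sublinear Bound

**Theorem 5.** *Let $d\ge2$ and $n=\min(|G|,|M|)$. If $\operatorname{cov}(\mathbb K)\le d$, then*
$$\operatorname{par}(\mathbb K)\le8(d+4)\,n^{1-2/(2d-1)}.$$

*Proof.* We show by induction on $d$ that, for integers $t\ge1$,
$$|G|\le t^{2d-1}\quad\text{implies}\quad\operatorname{par}(\mathbb K)\le(d+4)t^{2d-3}.$$
For $d=2$, this is Theorem 2.

Let $d\ge3$ and $I=F_1\cup\dots\cup F_d$. Sort the objects by increasing rows in $F_d$, and cut them into consecutive groups $G_1,\dots,G_{t^2}$ of size at most $t^{2d-3}$. Let $\sigma(m)$ be the least $i$ such that $F_d$ meets $G_i\times\{m\}$, or $\infty$ if there is none.

The rectangle $G_i\times\{m:\sigma(m)>i\}$ avoids $F_d$. By induction, its incidences can be partitioned into $(d+3)t^{2d-5}$ factors. All groups together use $(d+3)t^{2d-3}$ factors.

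It remains to cover the incidences $(g,m)$ with $g\in G_i$ and $\sigma(m)\le i$. Divide $G$ into $t^{2d-3}$ sets, each containing at most one object from every group. All pairs with $\sigma(m)<i$ are incidences. So, by (F2) with $M_i=\sigma^{-1}(i)$, the remaining incidences of each set form one factor. This completes the induction.

Finally, assume $n=|G|$ and let $t=\lfloor n^{1/(2d-1)}\rfloor\ge n^{1/(2d-1)}/2$. Divide $G$ into at most $2n/t^{2d-1}$ sets of size at most $t^{2d-1}$. Treating them separately uses at most $2(d+4)n/t^2$ factors. ∎

### 7.2 Polylogarithmically Many Factors Do Not

We construct a random context with weighted incidences. The average weight is about $1.27$, but every large ordinal factor has average weight nearly $1.4$ or more. A partition must therefore rely on small factors.

Fix $\delta=1/100$ and $\gamma=\delta^2/72$. For large $n$, put
$$q=\lceil(2/\gamma)\ln n\rceil,\qquad r=2q^2,\qquad\rho=1/(2q).$$
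Let $|G|=|M|=n$. Each $x\in G\cup M$ receives a set $X_x\subseteq[r]$ containing each element with probability $\rho$, with all choices independent. Define
$$w(g,m)=|X_g\cap X_m|,\qquad I=\{(g,m):w(g,m)\ge1\}.$$
Then $I$ is a union of $r$ rectangles. We write $w(F)$ for the total weight of a relation $F$.

An attribute $m$ is *cheap* for $A\subseteq G$ if $A\times\{m\}\subseteq I$ and $w(A\times\{m\})<1.4|A|$. Cheap objects are defined dually.

**Lemma 6.** *With probability tending to one, every set of $t\ge1$ objects has at most $4ne^{-\gamma t}+3t\ln n$ cheap attributes, and the dual statement holds.*

*Proof.* By symmetry, it suffices to prove the first statement. We first expose the sets of the objects. By Chernoff's bound, with probability $1-o(1)$,
$$(1-\delta)q\le|X_g|\le(1+\delta)q\quad\text{for all }g\in G. \tag{3}$$

Let $|A|=t$, and put $\mu=t\rho$ and $D=12(1+t/q)=12+24\mu$. For $j\in[r]$, let $a_j$ count the objects $g\in A$ with $j\in X_g$. Put $H=\{j:a_j>D\}$. Let $Y_j=a_j$ for $j\in H$, and $Y_j=0$ otherwise.

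We have $\Pr(a_j=i)\le\mu^i/i!$. Every integer $l>D-1$ satisfies $l\ge12$ and $e^2\mu/l\le1/2$. Hence
$$\mathbb E\,e^{Y_j}\le1+\sum_{i>D}\frac{(e\mu)^i}{i!}\le1+e\mu\sum_{l>D-1}\Big(\frac{e^2\mu}l\Big)^l\le1+2^{-11}e\mu\le e^{\delta\mu/2}.$$
The $Y_j$ are independent and $r\mu=qt$. By Markov's inequality, the bound
$$\sum_{j\in H}a_j\le\delta qt \tag{4}$$
fails with probability at most $e^{-\delta qt/2}\le n^{-2t}$. There are at most $n^t$ sets of size $t$, so (4) holds for all $A$ with probability $1-o(1)$.

Fix object sets satisfying (3) and (4), and fix $A$ and $m$. Condition on $X_m\cap H$, and define
$$A_0=\{g\in A:X_g\cap X_m\cap H=\emptyset\},$$
$$L=\sum_{g\in A}|(X_g\cap X_m)\setminus H|,\qquad L_0=\sum_{g\in A_0}|(X_g\cap X_m)\setminus H|.$$
By (3) and (4), both means are at most $t$, and
$$\mathbb EL\ge(\tfrac12-\delta)t,\qquad\mathbb EL_0\le\tfrac12(|A_0|+\delta t).$$
Each of $L,L_0$ is a sum, over $j\notin H$, of independent variables in $[0,D]$. Each therefore has variance at most $Dt$. By Bernstein's inequality, the events $L<\mathbb EL-\delta t$ and $L_0>\mathbb EL_0+\delta t$ each have probability at most
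$$e^{-\delta^2t/(3D)}\le e^{-\gamma\min(t,q)}.$$

Suppose that neither event occurs and that $A\times\{m\}\subseteq I$. Every object of $A_0$ contributes to $L_0$, so
$$|A_0|\le L_0\le\tfrac12|A_0|+\tfrac32\delta t .$$
Thus $|A_0|\le3\delta t$. Every other object of $A$ shares an element of $H$ with $m$, which gives
$$w(A\times\{m\})\ge t-|A_0|+L\ge(\tfrac32-5\delta)t>1.4t .$$
So $m$ is cheap with probability at most $\pi=2e^{-\gamma t}+2n^{-2}$, independently of the other attributes.

The number $Z$ of cheap attributes therefore satisfies $\mathbb Ee^Z\le e^{2n\pi}$. It follows that $\Pr(Z>2n\pi+2t\ln n)\le n^{-2t}$. As $4/n\le t\ln n$, a union bound over $A$ completes the proof. ∎

**Lemma 7.** *If the conclusion of Lemma 6 holds, then every ordinal factor $F$ satisfies*
$$w(F)\ge(1.4-o(1))|F|-O(n),$$
*where the error terms are uniform in $F$.*

*Proof.* We partition all but $O(n)+o(|F|)$ pairs of $F$ into sets of average weight at least $1.4$. Let $\ell=\lfloor n^{1/4}\rfloor$.

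First remove all columns of $F$ of size at most $\ell$. Columns of equal size coincide. So the removed columns of average weight below $1.4$ contain at most
$$\sum_{t\le\ell}t\,(4ne^{-\gamma t}+3t\ln n)=O(n)$$
pairs. Call the remaining Ferrers relation $F'$. Remove its rows of size at most $\ell$, with the same estimate, and call the rest $F''$.

Suppose that $F''$ is nonempty. Its nonempty rows have more than $\ell$ elements. So do its nonempty columns: the smallest nonempty column of $F'$ has more than $\ell$ objects, and each of them has the largest row of $F'$, which is not removed. Hence $F''$ has at most $|F|/\ell$ nonempty rows and at most $|F|/\ell$ nonempty columns.

Sort the nonempty rows by decreasing size, and cut them into consecutive groups of $q$, ignoring an incomplete last group. Each column consists of whole groups and fewer than $q$ further objects. By Lemma 6, each group has at most $4q\ln n$ cheap attributes. The further objects and the cheap attributes account for at most
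$$\frac{|F|}{\ell}\,q+\frac{|F|}{\ell q}\cdot q\cdot4q\ln n=o(|F|)$$
pairs. The rest of $F''$ is partitioned into sets $A\times\{m\}$, where $A$ is a group and $m$ is not cheap for $A$. ∎

**Theorem 6.** *There is an $\varepsilon>0$ such that, for all large $n$, some context with $n$ objects and $n$ attributes has the following properties. Its incidence relation is a union of $O(\log^2n)$ rectangles, and any family of at most $\varepsilon n$ disjoint ordinal factors covers less than four fifths of it. In particular,*
$$\operatorname{cov}(\mathbb K)=O(\log^2n)\qquad\text{and}\qquad\operatorname{par}(\mathbb K)>\varepsilon n .$$

*Proof.* Each weight has mean $r\rho^2=1/2$ and variance at most $1/2$. Each pair is an incidence with probability $1-(1-\rho^2)^r\ge1-e^{-1/2}>0.393$. Pairs sharing neither object nor attribute are independent, so $|I|$ and $w(I)$ have variance $O(n^3)$. By Chebyshev's inequality, some outcome satisfies the conclusion of Lemma 6 together with
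$$|I|\ge0.39n^2,\qquad w(I)\le0.51n^2 .$$

Let $U$ be the union of $k$ disjoint factors. Apply Lemma 7 to each factor, and note that each incidence outside $U$ has weight at least one. This gives
$$0.51n^2\ge(1.4-o(1))|U|-O(kn)+|I|-|U| .$$
Thus $(0.4-o(1))|U|\le0.12n^2+O(kn)$. If $\varepsilon$ is small enough and $k\le\varepsilon n$, then $|U|\le0.31n^2<\frac45|I|$. ∎

**Corollary 1.** *Among contexts with $n$ attributes and nonempty incidence relation, the maximum of $\operatorname{par}(\mathbb K)/\operatorname{cov}(\mathbb K)$ is $\Omega(n/\log^2n)$ and $O(n\log\log n/\log n)$.*

*Proof.* The lower bound follows from Theorem 6. For the upper bound, let $d=\operatorname{cov}(\mathbb K)$. The ratio is one for $d=1$. It is always at most $n/d$, which suffices for $d\ge\ln n/\ln\ln n$. For the remaining $d$, Theorem 5 bounds it by $24n^{1-1/d}\le24n/\ln n$. ∎

The lower bounds carry over to the setting of [9]. A graph is a *threshold graph* if its vertices have real weights such that two vertices are adjacent exactly when their weights have positive sum.

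**Corollary 2.** *For all large $n$, some graph on $2n$ vertices is a union of two threshold graphs but needs at least $\lfloor n^{1/3}\rfloor$ edge-disjoint ones. Another is a union of $O(\log^2n)$ threshold graphs but needs $\Omega(n)$ edge-disjoint ones.*

*Proof.* Given a context, take the graph on $G\cup M$ consisting of the edges of $I$ and a clique on $G$. This clique together with any ordinal factor is a split graph with nested neighborhoods, and hence a threshold graph [3]. Conversely, the edges between $G$ and $M$ in any threshold subgraph have nested rows, so they form an ordinal factor. Now apply Theorems 1 and 6. ∎

For a fixed number of factors greater than two, our bounds do not match.

**Open Question 1.** For fixed $d\ge3$, how large can $\operatorname{par}(\mathbb K)$ be if $\mathbb K$ has $n$ attributes and $\operatorname{cov}(\mathbb K)\le d$? Theorems 1 and 5 place the exponent between $1/3$ and $1-2/(2d-1)$.

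## 8 Runtime Discussion

Let $N=|G|+|M|$. Given a two-factorization, the plane order can be computed in $O(N^2)$ time. Algorithm 1 then performs $O(N^{1/3})$ longest-chain computations. Each is a longest increasing subsequence computation and takes $O(N\log N)$ time. Afterwards, the factor of each incidence is found in constant time. The total time is $O(N^2)$, and the required two-factorization is itself computable in polynomial time [16, 8].

The number of factors returned is optimal up to a constant in the worst case. It need not be minimal for a particular input. The construction of Theorem 5 also runs in polynomial time, provided that the $d$ factors are given.

## 9 Conclusion

Overlap can make an ordinal factorization far smaller. Replacing two overlapping factors takes $\Theta(n^{1/3})$ disjoint ones in the worst case, and we determined the order of the worst-case loss when only $k$ disjoint factors are allowed. Replacing $O(\log^2n)$ overlapping factors can take linearly many.

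Besides Open Question 1, it remains to locate the point at which this linear behavior begins. By Theorems 5 and 6, the least number of overlapping factors that can force $\Omega(n)$ disjoint ones is $\Omega(\log n/\log\log n)$ and $O(\log^2n)$.
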